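\documentclass{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}[assumption]{Definition}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{remark}[assumption]{Remark}
\newtheorem{theorem}[assumption]{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\flow}{f_{\rm low}}

\title{A sharp threshold for a noisy derivative-free linesearch\\
whose sample sizes ignore the stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

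\begin{abstract}
The convergence theory of the stochastic derivative-free linesearch method SDFL
ties the accuracy of the function estimates to the current stepsize. We ask
whether this tie is needed. The answer depends on the stepsize contraction
factor, through a threshold that is the same for all smooth objective functions
and all sufficiently regular noise distributions. The threshold is
$2^{31/2-6\ee}=0.5705\ldots$ in dimension one, and is below $0.186$ in all
higher dimensions. Above it, the unmodified method works with any sampling
rule. With a fixed sample size, the average squared gradient falls to the order
of the unknown noise level. With slowly growing sample sizes, under mild
conditions on the objective, the gradient tends to zero almost surely. Below
the threshold, on the same problems and with the same growing sample sizes, the
iterates converge almost surely to a point that is not stationary.
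\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),\qquad f(x)=\E_\zeta[f(x,\zeta)],
\end{equation}
where $f$ is smooth and an oracle returns independent realizations of
$f(x,\zeta)$. For this problem De Santis, Liuzzi and Lucidi \cite{dll} proposed
Algorithm SDFL. It searches along the coordinate directions, doubles a
successful step as long as each new estimate improves sufficiently on the
previous one, and multiplies the stepsizes by $\theta\in(0,1)$ when all the
directions fail. In \cite{dll} each estimate averages at least a constant times
$\delta_k^{-4}$ oracle calls, where $\delta_k$ is the smallest stepsize. The
constant is computed from a known bound on the variance.

A user who has no such bound may fix the sample size, or let it grow with the
iteration counter. Once the stepsizes are small, the comparisons are then
decided by the noise. False failures shorten the steps and false extrapolations
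lengthen them. We ask which effect prevails, and whether the method still
solves \eqref{prob}. Three lines of work are related to this question.

{\em Accuracy tied to the stepsize.} In the trust-region methods of
\cite{storm,astro} and the direct search methods of \cite{af,stomads,dzahini},
the error must decrease as a power of the stepsize. In \cite{rvz} a tail
condition reduces the sample size to $\delta_k^{-2q}$, $q\in(1,2]$, under
suitable moment assumptions. In \cite{prs} a condition of this type is combined
with extrapolation. In \cite{drv} the sample size is determined by a sequential
test, whose accuracy again depends on the stepsize. In \cite{alarie} the
precision is instead driven by statistical comparisons, for Gaussian errors of
known variance.

{\em Irreducible noise.} In \cite{bcs,jsx} linesearch and step search methods
are shown to reach a neighborhood of stationarity determined by the noise. A
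bound on the noise is an input of these methods, and is used to relax the
acceptance test.

{\em Premature convergence.} In \cite{bi} it is shown that noise can make the
Nelder--Mead simplex shrink too early, and re-evaluation together with a milder
shrink factor is recommended on empirical grounds. Testing a stepsize rule on
purely random values is also customary for evolution strategies \cite{haa}. For
direct search with exact values and random directions, the drift of the
logarithm of the stepsize separates convergence \cite{grvz} from
non-convergence with positive probability \cite{hz}. These are the closest
precedents of our analysis.

\subsection{Our contribution}
We show that SDFL has a critical contraction factor $\theta_n^*$. It depends
only on $n$ and on the parameter $\eta$ that bounds the ratios between
stepsizes, and it satisfies
\[
\theta_1^*=2^{31/2-6\ee}=0.5705\ldots,\qquad
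\theta_n^*\le(\theta_1^*)^{3^{n-1}}<0.186\quad(n\ge2).
\]
Let $\sigma_k$ be the size of the estimation errors at iteration $k$.
\begin{itemize}
\item If $\theta>\theta_n^*$, then for \emph{every} sampling rule
\[
\sum_{k<N}\E\|\nabla f(x_k)\|^2=\mathcal O\Big(1+\sum_{k<N}\E\sigma_k\Big)
\]
(Theorem~\ref{th:bound}; the norm is truncated if the noise law depends on
$x$). Moreover, $\nabla f(x_k)\to0$ almost surely under mild conditions
(Theorem~\ref{th:as}). This covers $\theta=1/2$ in every dimension $n\ge2$.
\item If $\theta<\theta_n^*$ and the sample size grows slowly, then from every
starting point the iterates converge \emph{with probability one} to a
nonstationary point, for instance whenever $f$ is real analytic and nonconstant
(Theorem~\ref{th:freeze}).
\end{itemize}
For example, let $f(x)=x^2$ on $\R$, let the noise be Gaussian, and average
$k+1$ calls per estimate at iteration $k$. With $\theta=0.58$ the iterates
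converge to $0$ almost surely. With $\theta=0.57$, or $\theta=1/2$, they almost
surely converge to some other point.

To our knowledge, these are the first convergence and complexity guarantees for
a linesearch or direct search method that uses neither a link between accuracy
and stepsize nor any information on the noise level. In exchange, we require
some regularity of the noise distribution.

\subsection{Assumptions}
The first assumption is in force throughout.
\begin{assumption}\label{ass:f}
The gradient of $f$ is $L$-Lipschitz continuous on $\R^n$, and $f\ge\flow$.
\end{assumption}
The second one describes our main example of an oracle. Let
$\omega(x)=f(x,\zeta)-f(x)$.
\begin{assumption}\label{ass:oracle}
There are $r\ge2$, $h\in(0,1]$ and $V>0$ such that, for all $x,x'$, the
variable $\omega(x)$ has a density bounded by $V$, and
\[
\E|\omega(x)|^r\le V,\qquad \E|\omega(x)-\omega(x')|^2\le V\|x-x'\|^{2h}.
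\]
\end{assumption}
The algorithm knows none of these constants. A bounded density can always be
arranged by adding an independent Gaussian variable to each oracle output.

\section{The linesearch-type algorithm}

Algorithm~\ref{alg} is the method of \cite{dll}, whose extrapolation rule comes
from \cite{lam}. We write $\gamma$ for the product $\gamma c\eps_f$ of
\cite{dll} and allow it to be any positive number. Within a linesearch each
point is estimated once. As in the scheme of \cite{dll}, every linesearch
computes a new estimate at its initial point.

\begin{algorithm}[ht]
\caption{SDFL}\label{alg}
\begin{algorithmic}[1]
\State {\bf data} $\theta\in(0,1)$, $\eta\in(0,1]$, $\gamma>0$, $x_0\in\R^n$,
$\tilde\alpha_0^1,\dots,\tilde\alpha_0^n>0$
\For{$k=0,1,\dots$}
\State $y_k^1=x_k$, \ $\Delta_k=\max_j\tilde\alpha_k^j$
\For{$i=1,\dots,n$}
\State $\bar\alpha_k^i=\max\{\tilde\alpha_k^i,\eta\Delta_k\}$, \
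$\alpha=\bar\alpha_k^i$, \ $y=y_k^i$
\State let $d$ be the first of $e_i,-e_i$ with
$F(y+\alpha d)\le F(y)-\gamma\alpha^2$
\If{there is no such $d$}
\State $y_k^{i+1}=y$ \Comment{failure}
\Else
\While{$F(y+2\alpha d)\le F(y+\alpha d)-\gamma\alpha^2$}
\State $\alpha=2\alpha$
\EndWhile
\State $y_k^{i+1}=y+\alpha d$
\EndIf
\State $\tilde\alpha_{k+1}^i=\alpha$
\EndFor
\State $x_{k+1}=y_k^{n+1}$; if $x_{k+1}=x_k$, reset
$\tilde\alpha_{k+1}^i=\theta\bar\alpha_k^i$ for all $i$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{outcome} $o$ of a linesearch is either a failure, or a sign together
with the number $J(o)$ of doublings. For a failure we put $J(o)=0$. We also set
\[
s_k=x_{k+1}-x_k,\qquad R_k=\Delta_k^2+\|s_k\|^2,\qquad \Lambda=L+\gamma .
\]
The following relations are immediate and will be used without mention:
\begin{gather*}
\eta\Delta_k\le\bar\alpha_k^i\le\Delta_k,\qquad
\theta\Delta_k\le\Delta_{k+1}\le\max\{\Delta_k,\|s_k\|\},\\
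\|y_k^i-x_k\|\le\|s_k\|\le\sqrt n\,\Delta_{k+1}.
\end{gather*}

\section{Probabilistic estimates of $f$}

Let $\F_k$ be the $\sigma$-field of everything that precedes iteration $k$. The
next assumption is also in force throughout. It does not involve the stepsizes.

\begin{assumption}\label{ass:est}
An estimate computed at $x$ during iteration $k$ has the form
$F(x)=f(x)+\sigma_k\xi$, where, conditionally on everything that precedes it,
$\xi$ has distribution function $G_k(x,\cdot)$. Both $\sigma_k>0$ and $G_k$ are
$\F_k$-measurable. There are constants $r>1$, $K>0$, $\nu\in(0,1]$ and
$\rho\in(0,\infty]$ such that
\[
\int|t|^r\,G_k(x,dt)\le1,\qquad
|G_k(x,t)-G_k(x',t')|\le K\Big(|t-t'|+\frac{\|x-x'\|}{\rho}\Big)^{\nu}.
\]
\end{assumption}
The value $\rho=\infty$ corresponds to a noise law that does not depend on $x$.
Infinite variance is allowed. For almost sure non-convergence we shall also
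need the following property:
\begin{equation}\label{tail}
\forall t>0\ \ \exists\,\pi_t>0,\ k_t:\quad G_k(x,-t)\ge\pi_t
\quad\text{for all $x$ and all $k\ge k_t$.}
\end{equation}

\begin{proposition}\label{pr:means}
Let Assumption~\ref{ass:oracle} hold, and let every estimate of iteration $k$
be the mean of $p_k$ new oracle calls, with $p_k$ being $\F_k$-measurable. Then
Assumption~\ref{ass:est} holds with the same $r$, with $\rho=1$, and with
$\sigma_k=\bar\sigma p_k^{-1/2}$ for a constant $\bar\sigma$. If the law of
$\omega(x)$ does not depend on $x$, we can take $\rho=\infty$. If $r\ge3$ and
$p_k$ is deterministic and tends to infinity, then \eqref{tail} holds.
\end{proposition}
\begin{proof}
Let $\xi(x)=\bar\sigma^{-1}p^{-1/2}\sum_{j\le p}\omega_j(x)$, where the
$\omega_j$ are independent copies of $\omega$. By the Marcinkiewicz--Zygmund
inequality, $\E|\xi(x)|^r\le1$ for some $\bar\sigma$ depending only on $r$ and
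$V$. If independent variables have densities bounded by $V$, any linear
combination of them with a unit coefficient vector has density bounded by
$\sqrt2V$ \cite[Theorem 1.2]{rv}. Hence $G_k(x,\cdot)$ is Lipschitz, uniformly
in $k$ and $x$.

Next, $\E|\xi(x)-\xi(x')|\le\sqrt V\|x-x'\|^h/\bar\sigma$, so that for all
$z>0$
\[
G_k(x,t)\le G_k(x',t+z)+\sqrt V\|x-x'\|^h/(\bar\sigma z).
\]
Taking $z=\|x-x'\|^{h/2}$ gives the continuity condition with $\nu=h/2$.
Finally, the density bound implies that the variance of $\omega(x)$ is at least
$1/(12V^2)$. Thus \eqref{tail} follows from the Berry--Esseen theorem.
\end{proof}

A linesearch from $y$ along $e_i$ with initial step $\alpha$ can only visit the
points $z_t=y+t\alpha e_i$, $t\in\{0,\pm1,\pm2,\pm4,\dots\}$. Enlarging the
probability space, we may suppose that it comes with independent uniform
variables $U_t$ on $(0,1)$, independent of its past, and that the normalized
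error at $z_t$ is
\[
\xi_t=\inf\{s:\ G_k(z_t,s)\ge U_t\}.
\]
The variables $U_t$ of iteration $k$ are included in $\F_{k+1}$.

\section{The critical contraction factor}

Each test of a linesearch compares a new point $z_{t'}$ with an earlier point
$z_t$. The \emph{pure-noise outcome} $o^*$ is the outcome obtained when every
such test is replaced by $U_{t'}\le U_t$. The pure-noise outcomes of the
successive linesearches are independent and identically distributed.

\begin{lemma}\label{le:law}
The outcome $o^*$ is a failure with probability $1/3$. For $j\ge0$,
\[
\PP(\text{sign }+,\ J(o^*)\ge j)=\frac1{(j+2)!},\qquad
\PP(\text{sign }-,\ J(o^*)\ge j)=\frac1{(j+3)!}.
\]
In particular, $\E J(o^*)=2\ee-31/6$.
\end{lemma}
\begin{proof}
Up to null sets, the three events are $U_0<\min\{U_1,U_{-1}\}$,
\[
U_0>U_1>U_2>\dots>U_{2^j},\qquad\text{and}\qquad
U_1>U_0>U_{-1}>\dots>U_{-2^j}.
\]
Summing over $j\ge1$ gives $(\ee-5/2)+(\ee-8/3)$.
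\end{proof}

The next lemma says when a linesearch is likely to have its pure-noise outcome.

\begin{lemma}\label{le:agree}
For a linesearch of iteration $k$, define
\begin{equation}\label{defu}
u=\frac{|\partial_if(y)|\alpha+\Lambda\alpha^2}{\sigma_k}+\frac\alpha\rho .
\end{equation}
Conditionally on its past, its outcome differs from $o^*$ with probability at
most $27Ku^\nu$.
\end{lemma}
\begin{proof}
Consider the test of $z_{t'}$ against $z_t$, with $t'=\pm2^j$. It is passed if
and only if $\xi_{t'}\le\xi_t+\delta$, that is,
$U_{t'}\le G_k(z_{t'},\xi_t+\delta)$, where
\[
\delta=\frac{f(z_t)-f(z_{t'})-\gamma\|z_{t'}-z_t\|^2}{\sigma_k},\qquad
|\delta|+\frac{\|z_{t'}-z_t\|}{\rho}\le4^ju .
\]
By continuity, $U_t=G_k(z_t,\xi_t)$. Hence, given all the variables other than
$U_{t'}$, the true test and the pure-noise test disagree with probability at
most $K4^ju^\nu$. The pure-noise search performs this test on an event that is
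independent of $U_{t'}$ and has probability at most $1/(j+1)!$. If all the
tests it performs agree with the true ones, the outcomes coincide. It remains
to note that $2\sum_{j\ge0}4^j/(j+1)!=(\ee^4-1)/2<27$.
\end{proof}

For $a\in(0,\infty)^n$ and a vector of outcomes $o=(o_1,\dots,o_n)$, let
\[
T(a,o)_i=\max\Big\{2^{J(o_i)}a_i,\ \eta\max_l2^{J(o_l)}a_l\Big\}.
\]
Let $S(a,o)=\theta T(a,o)$ if all the $o_i$ are failures, and $S(a,o)=T(a,o)$
otherwise. Then $\bar\alpha_{k+1}=S(\bar\alpha_k,o)$, where $o$ collects the
outcomes of iteration $k$. Both maps are monotone and positively homogeneous in
$a$. We denote by $A_t(a)$ the result of applying $S$ to $a$ for $t$ times with
independent pure-noise outcomes, and by $\one$ the vector of ones.

\begin{proposition}\label{pr:rate}
There is a finite number $v_n\ge(2\ee-31/6)\log2$, depending only on $n$ and
$\eta$, with equality for $n=1$, such that
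$\lambda_n=v_n+3^{-n}\log\theta$ satisfies
\[
\lim_{t\to\infty}\frac1t\log\|A_t(a)\|_\infty=\lambda_n\ \text{ a.s. for every }a,
\qquad \E\log\|A_t(\one)\|_\infty\ge t\lambda_n\ \text{ for every }t.
\]
\end{proposition}
\begin{proof}
We have $A_t(\one)=\theta^{N_t}B_t$, where $B_t$ is generated from $\one$ by
$T$, and $N_t$ is binomial with parameters $t$ and $3^{-n}$. Since
$B_t\le\|B_t\|_\infty\one$, monotonicity and homogeneity show that
$\log\|B_t\|_\infty$ is subadditive over the i.i.d.\ sequence of outcomes. It
is also nonnegative and integrable. By Kingman's theorem \cite{kingman},
$t^{-1}\log\|B_t\|_\infty$ converges almost surely to
$v_n=\inf_t t^{-1}\E\log\|B_t\|_\infty$. At each step the first entry of $B_t$
is multiplied by at least $2^{J(o_1^*)}$, with equality if $n=1$, so
Lemma~\ref{le:law} gives the bound on $v_n$. A general $a$ lies between two
multiples of $\one$.
\end{proof}

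\begin{defin}
The critical contraction factor is $\theta_n^*=\exp(-3^nv_n)$.
\end{defin}
Thus $\lambda_n$ has the sign of $\theta-\theta_n^*$, and $\theta_n^*$
satisfies the relations given in the introduction.

\begin{remark}
{\rm The factorials in Lemma~\ref{le:law} come from comparing consecutive
points. The classical extrapolation compares every trial point with the initial
one. For that rule $1/(j+2)!$ becomes $1/(j+2)$, and $\E J(o^*)$ is infinite.}
\end{remark}

\section{Convergence analysis above the threshold}

In this section and in Section~\ref{se:wcc}, $C$ denotes positive constants
that depend only on $\theta,\eta,\gamma,L,r,K,\nu$.

\subsection{Preliminary properties}
The first two results hold for every $\theta\in(0,1)$. As in
\cite{lam,dll,dzahini}, we use an improvement function of the form
\[
\Phi_k=f(x_k)-\flow+\frac{\gamma}{12}\Delta_k^2 .
\]

\begin{proposition}\label{pr:descent}
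Every linesearch terminates almost surely. Moreover, with
$c_1=\gamma\min\{\eta^2,1-\theta^2\}/24$,
\begin{equation}\label{descent}
\Phi_{k+1}\le\Phi_k-c_1R_k+\Err_k,
\end{equation}
where $\Err_k\ge0$, $\E[\Err_k|\F_k]\le Cn\sigma_k$, and
$\PP(\Err_k>nz\sigma_k|\F_k)\le Cnz^{-r}$ for all $z>0$.
\end{proposition}
\begin{proof}
Condition on the past of a linesearch. Suppose that it accepts $z_t$, and let
$\tau=|t|\alpha$. Adding the tests that were passed gives
$F(z_t)\le F(y)-\gamma(\tau^2+2\alpha^2)/3$. Hence
\begin{equation}\label{accept}
h_t+\gamma\tau^2/6\le\sigma_k(|\xi_0|+|\xi_t|),\qquad\text{where }
h_t=f(z_t)-f(y)+\gamma\tau^2/6 .
\end{equation}
Since $f\ge\flow$, the probability of \eqref{accept} tends to zero as
$|t|\to\infty$. This proves termination.

Let $b_t=|\partial_if(y)|\tau+\Lambda\tau^2$, so that $h_t\le b_t$ and
$b_{2t}\ge2b_t$. If $h_t>0$, then
\[
|\partial_if(y)|\tau\le|f(z_t)-f(y)|+L\tau^2/2\le h_t+\gamma\tau^2/6+L\tau^2/2,
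\]
and so $b_t\le C'(h_t+\gamma\tau^2/6)$ with $C'=1+9\Lambda/\gamma$. Let $X$ be
the positive part of $h_t$ at the last accepted point, with $X=0$ after a
failure. By \eqref{accept} and the Markov inequality,
\[
\PP(X>z\sigma_k)\le\sum_{t\ne0:\ b_t>z\sigma_k}
\Big(\frac{2C'\sigma_k}{b_t}\Big)^r\le4\Big(\frac{2C'}z\Big)^r .
\]
Let $\Err_k$ be the sum of the $n$ variables $X$ of iteration $k$. Since $r>1$,
it has the stated properties, and
$f(x_{k+1})\le f(x_k)-\gamma\|s_k\|^2/6+\Err_k$.

If $s_k\ne0$, then $\Delta_{k+1}^2\le\Delta_k^2+\|s_k\|^2$ and
$R_k\le2\|s_k\|^2/\eta^2$, which gives \eqref{descent}. If $s_k=0$, then
$\Phi_{k+1}-\Phi_k=-\gamma(1-\theta^2)R_k/12$.
\end{proof}

Inequality \eqref{descent} controls the steps. The difficulty is that the steps
need not control the gradient, because the noise may hide the slope. We define
\[
\chi_k=\min\Big\{\frac{\|\nabla f(x_k)\|_\infty}{\Lambda},\rho\Big\},\qquad
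w_k=\frac{\|\nabla f(x_k)\|_\infty\Delta_k}{\sigma_k},\qquad
Q_k(c)=\{R_k\le c^2\chi_k^2\}.
\]
Thus $w_k$ is a signal-to-noise ratio, and $Q_k(c)$ is the event that the steps
of iteration $k$ are too short for the gradient. Note that $\chi_k$ is a
$1$-Lipschitz function of $x_k$. The next lemma shows that even a weak signal
allows the extrapolation to correct an arbitrarily small stepsize in one
iteration.

\begin{lemma}\label{le:signal}
\begin{itemize}
\item[(i)] $\PP(Q_k(1/6)|\F_k)\le4\big(8/(\eta w_k)\big)^r$.
\item[(ii)] For every $\bar w>0$ there are $q\in(0,1)$ and $c\in(0,1/6]$,
depending only on $\bar w,\eta,K,\nu$, such that $\PP(Q_k(c)|\F_k)\le1-q$
whenever $w_k\ge\bar w$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $c\le1/6$ and $g=\|\nabla f(x_k)\|_\infty$. Choose $i$ and $d=\pm e_i$ with
$\nabla f(x_k)^\top d=-g$, and condition on the past of the $i$-th linesearch.
We may suppose that $\alpha\le c\chi_k$ and $\|y-x_k\|\le c\chi_k$, since
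otherwise $Q_k(c)$ cannot occur. Relabel the points so that $z_t=y+t\alpha d$.

Within distance $3c\chi_k$ of $x_k$, the derivative of $f$ along $d$ is at most
$-g+3cL\chi_k$. Also $3c\Lambda\chi_k\le g/2$. With
$\varphi=g\alpha/(2\sigma_k)\ge\eta w_k/2$, we obtain
\begin{gather*}
f(z_{-1})-f(z_0)+\gamma\alpha^2\ge\varphi\sigma_k,\qquad
f(z_1)-f(z_0)+\gamma\alpha^2\le-\varphi\sigma_k,\\
f(z_{2t})-f(z_t)+\gamma t^2\alpha^2\le-t\varphi\sigma_k
\qquad(t\ge1,\ t\alpha\le c\chi_k).
\end{gather*}
Suppose that, for some number $\bar\xi$,
\begin{equation}\label{close}
|\xi_t-\bar\xi|<\varphi\max\{|t|,1\}/4\qquad\text{for }t=-1,0,1,2,4,\dots
\end{equation}
Then the linesearch selects $d$ and doubles every step not exceeding $c\chi_k$,
so $Q_k(c)$ does not occur. For $\bar\xi=0$, the Markov inequality shows that
\eqref{close} fails with probability at most $4(4/\varphi)^r$. This proves (i).

For (ii), let $\varphi_0=\min\{\eta\bar w/2,1\}$, and fix a power of two
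$t_0\ge32/\varphi_0$. Split $[-2,2]$ into $\lceil8/\varphi_0\rceil$ equal
intervals. Since $\PP(|\xi_0|\le2)\ge1/2$, the interior $I$ of one of them
satisfies $\PP(\xi_0\in I)\ge\varphi_0/18$. Let $\bar\xi$ be its midpoint.
Choose $c$ so that $2K(t_0c)^\nu\le\varphi_0/36$. Since $\alpha\le c\rho$,
Assumption~\ref{ass:est} gives $\PP(\xi_t\in I)\ge\varphi_0/36$ for
$|t|\le t_0$. For $t\ge2t_0$, the inequality in \eqref{close} holds if
$|\xi_t|<4t/t_0$, and this is true for all such $t$ with probability at least
$3/4$. By independence, \eqref{close} holds with probability at least
$q=\frac34(\varphi_0/36)^{3+\log_2t_0}$.
\end{proof}

When the signal is weaker still, the stepsizes are raised by false
extrapolations, provided that $\theta>\theta_n^*$. We combine the two
mechanisms in one inequality. The passage from a logarithmic drift to an
exponential supermartingale is classical \cite{hajek}.

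\begin{proposition}\label{pr:recover}
Let $\theta>\theta_n^*$. There are $c\in(0,1/6]$, $\kappa\in(0,1]$ and $\mu>0$
with $(1+c)^3\mu<1$, depending only on $\theta,\eta,K,\nu$, and
$\F_k$-measurable variables $Y_k$, such that
\[
\Delta_k^{-\kappa}\le Y_k\le(\eta\Delta_k)^{-\kappa},\qquad
\E[Y_{k+1}1_{Q_k(c)}\,|\,\F_k]\le\mu Y_k .
\]
\end{proposition}
\begin{proof}
Let $m\le n$ be the smallest dimension with $\lambda_m>0$, and write
$\lambda=\lambda_m$. Both depend only on $\theta$ and $\eta$. In this proof $S$
and $A_t$ refer to dimension $m$. Fix an integer $\ell\ge1$ with
$\log\eta\ge-\ell\lambda/2$, and let
\[
H(a)=\frac1\ell\sum_{t=0}^{\ell-1}
\E\log\frac{\|A_t(a)\|_\infty}{\|A_t(\one)\|_\infty},\qquad
Z(a,o)=H(S(a,o))-H(a).
\]
The function $H$ is monotone, $H(\tau a)=H(a)+\log\tau$, and $H(\one)=0$.
Suppose that $\min_ia_i\ge\eta\|a\|_\infty$. By telescoping and
Proposition~\ref{pr:rate},
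\[
\E Z(a,o^*)=\frac{\E\log\|A_\ell(a)\|_\infty-\log\|a\|_\infty}{\ell}
\ge\lambda+\frac{\log\eta}\ell\ge\frac\lambda2 .
\]
Moreover $\theta a\le S(a,o)\le2^{\max_iJ(o_i)}a$, and therefore
$\log\theta\le Z(a,o)\le\max_iJ(o_i)\log2$. Hence there is
$M\ge\max\{1,-\log\theta\}$, independent of $a$, with
$\E\min\{Z(a,o^*),M\}\ge\lambda/4$.

We now choose the constants in order. First take $\bar w>0$ with
$54mMK(3\bar w)^\nu\le\lambda/8$. Then take $q$ and $c$ from
Lemma~\ref{le:signal}(ii), reducing $c$ so that $c\le\bar w$. Finally take
$0<\kappa\le\min\{1/M,\lambda/(16M^2)\}$ with $(1-q)\theta^{-\kappa}<1$.

Let $a_k=(\bar\alpha_k^1,\dots,\bar\alpha_k^m)$ and
$Y_k=\exp(-\kappa H(a_k))$. The bounds on $Y_k$ are clear. If $o$ collects the
first $m$ outcomes of iteration $k$, then $a_{k+1}\ge S(a_k,o)$. Indeed, the
other coordinates can only prevent a contraction or raise the lower bound
$\eta\Delta_{k+1}$. Therefore
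\[
Y_{k+1}\le\ee^{-\kappa Z(a_k,o)}Y_k\le\theta^{-\kappa}Y_k .
\]
We distinguish two cases.
\begin{enumerate}
\item {\em Visible slope}, $w_k\ge\bar w$. By Lemma~\ref{le:signal}(ii),
\[
\E[Y_{k+1}1_{Q_k(c)}|\F_k]\le(1-q)\theta^{-\kappa}Y_k .
\]
\item {\em Hidden slope}, $w_k<\bar w$. On $Q_k(c)$, the quantity \eqref{defu}
satisfies $u\le(1+2c)w_k+c\le3\bar w$ in every linesearch. Let $D$ be the event
that one of the first $m$ linesearches has $u\le3\bar w$ and does not have its
pure-noise outcome. By Lemma~\ref{le:agree}, $2M\,\PP(D|\F_k)\le\lambda/8$.
Put $Z'=-M$ on $D$, and $Z'=\min\{Z(a_k,o^*),M\}$ elsewhere. Then $|Z'|\le M$,
$\E[Z'|\F_k]\ge\lambda/8$, and $Y_{k+1}1_{Q_k(c)}\le\ee^{-\kappa Z'}Y_k$. Using
$\ee^{-z}\le1-z+z^2$ for $|z|\le1$, we get
\[
\E[Y_{k+1}1_{Q_k(c)}|\F_k]\le(1-\kappa\lambda/16)Y_k .
\]
\end{enumerate}
Let $\mu<1$ be the larger of the two factors. Reducing $c$ only shrinks
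$Q_k(c)$, so we can also ensure that $(1+c)^3\mu<1$.
\end{proof}

\subsection{Bound on the gradient and almost sure convergence}
Let
\[
g_k=\min\{\|\nabla f(x_k)\|,\Lambda\rho\},\qquad
\Psi_0=\Phi_0\big(1+\|\nabla f(x_0)\|/\Delta_0\big).
\]
If $\rho=\infty$, then $g_k$ is the norm of the gradient.

\begin{theorem}\label{th:bound}
Let $\theta>\theta_n^*$. Then, for every $N\ge1$,
\[
\sum_{k<N}\E[g_k^2]\le Cn\Big(\Psi_0+n\sum_{k<N}\E\sigma_k\Big).
\]
In particular, if $\sigma_k=\sigma$ for all $k$, then
$\limsup_N\frac1N\sum_{k<N}\E[g_k^2]\le Cn^2\sigma$.
\end{theorem}
\begin{proof}
We use the constants in the proof of Proposition~\ref{pr:recover}. Let
$W_k=n^{-\kappa/2}\chi_k^{2+\kappa}Y_k$. On $Q_k(c)$ we have
$\chi_{k+1}\le(1+c)\chi_k$. Outside $Q_k(c)$ we have
\[
\chi_{k+1}\le(1+1/c)\sqrt{R_k},\qquad
\sqrt n\,\Delta_{k+1}\ge\max\{\theta\Delta_k,\|s_k\|\}\ge\theta\sqrt{R_k/2},
\]
so that $W_{k+1}\le CR_k$. Hence
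$\E W_{k+1}\le(1+c)^3\mu\,\E W_k+C\,\E R_k$, which gives
\begin{equation}\label{sumW}
\sum_{k<N}\E W_k\le C\Big(W_0+\sum_{k<N}\E R_k\Big).
\end{equation}
Since $\|\nabla f(x_0)\|^2\le2L\Phi_0$, we also have
$W_0\le C\chi_0^2(1+\chi_0/\Delta_0)\le C\Psi_0$.

We next bound $\chi_k^2$ in three cases, which cover all possibilities.
\begin{itemize}
\item If $\chi_k\ge\sqrt n\,\Delta_k$, then $\chi_k^2\le W_k$.
\item If $\chi_k<\sqrt n\,\Delta_k$ and $w_k<\bar w$, then
$\chi_k^2\le\sqrt n\,\chi_k\Delta_k\le\sqrt n\,\bar w\sigma_k/\Lambda$.
\item If $w_k\ge\bar w$, then $qc^2\chi_k^2\le\E[R_k|\F_k]$ by
Lemma~\ref{le:signal}(ii).
\end{itemize}
Summing \eqref{descent} gives
$c_1\sum_{k<N}\E R_k\le\Phi_0+Cn\sum_{k<N}\E\sigma_k$. Together with
\eqref{sumW}, we obtain
\begin{equation}\label{sumchi}
\sum_{k<N}\E[\chi_k^2+R_k]\le C\Big(\Psi_0+n\sum_{k<N}\E\sigma_k\Big).
\end{equation}
The result follows from $g_k\le\sqrt n\,\Lambda\chi_k$.
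\end{proof}

For noise levels that are not summable, almost sure convergence will be proved
under a further condition on $f$.
\begin{assumption}\label{ass:sard}
We have $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$, and the set of values of
$f$ at its stationary points has empty interior.
\end{assumption}
By Sard's theorem, the second requirement holds if $f$ is of class $C^n$.

\begin{theorem}\label{th:as}
Let $\theta>\theta_n^*$. Then $\nabla f(x_k)\to0$ almost surely in each of the
following cases:
\begin{itemize}
\item[(i)] $\sum_k\E\sigma_k<\infty$;
\item[(ii)] Assumption~\ref{ass:sard} holds, $\sigma_k$ is deterministic, and
$\sum_{k\ge2}(\sigma_k\log k)^r<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
In case (i), Theorem~\ref{th:bound} gives $\sum_kg_k^2<\infty$ almost surely.
For case (ii) we proceed in three steps, writing $Q_k=Q_k(c)$.

\smallskip\noindent{\em Step 1: three almost sure properties.}
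Let $t_k=\lceil B\log k\rceil$, with $B$ a large constant. By the
Borel--Cantelli lemma, the following hold almost surely.
\begin{itemize}
\item[(a)] $\Err_k\to0$.
\item[(b)] For every $b>0$, $\Delta_k\log k\to0$ along the indices for which
$\chi_k\ge b$ and $Q_k$ occurs.
\item[(c)] For all large $k$, if $Q_k,\dots,Q_{k+t_k-1}$ all occur, then
$\Delta_{k+t_k}\ge k^3\Delta_k$.
\end{itemize}
Indeed, (a) follows from the tail bound in Proposition~\ref{pr:descent}. For
(b), if $\chi_k\ge b$ and $\Delta_k\log k\ge\eps$, then
$w_k\ge\Lambda b\eps/(\sigma_k\log k)$, and Lemma~\ref{le:signal}(i) gives
summable probabilities; it is enough to consider rational $b$ and $\eps$. If
the implication in (c) fails at $k$, then $Q_k,\dots,Q_{k+t_k-1}$ occur and
$Y_{k+t_k}/Y_k\ge(\eta/k^3)^\kappa$. By Proposition~\ref{pr:recover} this has
probability at most $\mu^{t_k}(k^3/\eta)^\kappa$, which is summable for large
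$B$.

Since $\sigma_k\to0$, inequality \eqref{sumchi} and Fatou's lemma also give
$\liminf_k(\chi_k+\Delta_k)=0$ almost surely. By Assumption~\ref{ass:sard},
this implies $\liminf_k\Phi_k<\infty$. We fix a realization with all these
properties.

\smallskip\noindent{\em Step 2: descent from nonstationary points.}
Let $b>0$, and let $k\to\infty$ along indices for which $\Phi_k$ is bounded and
$\max\{\chi_k,\Delta_k\}\ge2b$. We claim that there are $\tau=\tau(k)\ge k$
with
\begin{equation}\label{claim}
\max_{k\le j\le\tau}\Phi_j\le\Phi_k+o(1),\qquad
\Phi_{\tau+1}\le\Phi_k-c_1c^2b^2+o(1).
\end{equation}
Let $\tau$ be the first $j\ge k$ such that $R_j>c^2b^2$ or $\chi_j<b$. If
$\tau=k$, then $R_k>c^2b^2$, and \eqref{claim} follows from \eqref{descent} and
(a). Otherwise $\chi_k\ge2b$, and for $k\le j<\tau$ the event $Q_j$ occurs and
$\Delta_j\le cb$. Repeated use of (c) then shows that $\tau<\infty$.

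Let $j_1$ be the first $j\in[k,\tau)$ with $\Delta_j\ge j^{-2}$, and let
$j_1=\tau$ if there is none. We have $\tau-j_1\le t_{j_1}$, since otherwise (c)
would give $cb\ge\Delta_{j_1+t_{j_1}}\ge j_1$. Hence, by (b),
\[
\sum_{k\le j<\tau}\Delta_j\le\sum_{j\ge k}j^{-2}+t_{j_1}\cdot o(1/\log j_1)=o(1).
\]
It follows that $\Delta_j=o(1)$ and $\|x_j-x_k\|=o(1)$, uniformly for
$k\le j<\tau$. Since $\|\nabla f(x_k)\|^2\le2L\Phi_k$ is bounded, we get
$\Phi_j\le\Phi_k+o(1)$ for these $j$. By \eqref{descent} and (a), the same
holds for $j=\tau$. Finally,
$\chi_\tau\ge\chi_{\tau-1}-cb\ge2b-cb-o(1)>b$. Thus $R_\tau>c^2b^2$, and
\eqref{descent} gives the second part of \eqref{claim}.

\smallskip\noindent{\em Step 3: conclusion.}
We use a classical level-crossing argument \cite{nurminskii}. Suppose that
$\liminf_k\Phi_k<v<v'<\limsup_k\Phi_k$. We can choose $v$ so that $v+\flow$ is
not the value of $f$ at a stationary point. There are pairs $k<k'$, with $k$
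arbitrarily large, such that
\[
\Phi_k\le v,\qquad \Phi_j>v\ \text{ for }k<j\le k',\qquad \Phi_{k'}>v'.
\]
Along these $k$ we have $\Phi_k\to v$, by \eqref{descent} and (a). Also,
$\max\{\chi_k,\Delta_k\}$ is bounded away from zero along them. Otherwise
Assumption~\ref{ass:sard} would give a stationary limit point with value
$v+\flow$. For large $k$, the first part of \eqref{claim} now gives $\tau<k'$,
and the second gives $\Phi_{\tau+1}<v$. This is a contradiction.

Hence $\Phi_k$ converges, and by Step 1 its limit is finite. By \eqref{claim},
for each $b>0$ the inequality $\chi_k\ge2b$ can then hold only finitely often.
\end{proof}

\section{Premature convergence below the threshold}

In this section $\theta<\theta_n^*$, so that $\lambda=\lambda_n<0$. We suppose
that $\sigma_k$ is deterministic and that $\sigma_{k+1}/\sigma_k\to1$. This
covers constant and polynomial sample sizes. Constants may now depend on $n$,
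$\rho$ and $\{\sigma_k\}$. Let
\[
u_k=w_k+\Lambda\Delta_k^2/\sigma_k+\Delta_k/\rho,
\]
and let $\Omega_k$ be the event that every linesearch from iteration $k$ on has
its pure-noise outcome.

\begin{lemma}\label{le:trap}
For every $\eps\in(0,1)$ there are $\bar u,B>0$ such that, whenever
$u_k\le\bar u$,
\[
\PP\Big(\Omega_k\cap\Big\{\sum_{j\ge k}\|s_j\|\le B\Delta_k\Big\}
\,\Big|\,\F_k\Big)\ge1-\eps .
\]
\end{lemma}
\begin{proof}
There is $B_1$ such that $\sigma_k/\sigma_{k+t}\le B_1\ee^{-\lambda t/4}$ for
all $k,t\ge0$. Consider the \emph{pure-noise run} that starts from
$(x_k,\bar\alpha_k)$ and applies the pure-noise outcomes of iterations
$k,k+1,\dots$. Its stepsizes at iteration $k+t$ are at most
$\Delta_k\|A_t(\one)\|_\infty$, where $A_t$ is driven by the same outcomes. By
Proposition~\ref{pr:rate} there is $B_2$ such that the event
\[
\Gamma=\{\|A_t(\one)\|_\infty\le B_2\ee^{\lambda t/2}\text{ for all }t\ge0\},
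\]
which is independent of $\F_k$, has probability at least $1-\eps/2$.

On $\Gamma$, the lengths of all the moves of the pure-noise run add up to at
most $B\Delta_k$, for a constant $B$. Along this run, therefore,
$\|\nabla f\|_\infty\le\|\nabla f(x_k)\|_\infty+LB\Delta_k$. It follows that,
for a constant $B_3$, its linesearches at iteration $k+t$ satisfy
\begin{equation}\label{ubound}
u\le B_3\ee^{\lambda t/4}\bar u .
\end{equation}
The true run coincides with the pure-noise run until the first linesearch whose
two outcomes differ. On $\Gamma$, that linesearch satisfies \eqref{ubound}. By
Lemma~\ref{le:agree}, the probability that some true linesearch satisfies
\eqref{ubound} and has two different outcomes is at most
$27nK\sum_{t\ge0}(B_3\ee^{\lambda t/4}\bar u)^\nu$. This is at most $\eps/2$ if
$\bar u$ is small.
\end{proof}

\begin{theorem}\label{th:freeze}
Let $\theta<\theta_n^*$, and let $\sigma_k$ be deterministic with
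$\sigma_{k+1}/\sigma_k\to1$.
\begin{itemize}
\item[(i)] If $\nabla f(x_0)\ne0$, the probability that $\{x_k\}$ converges to
a nonstationary point tends to one as $\Delta_0\to0$.
\item[(ii)] Suppose also that $\sigma_k\to0$, $\sum_k\sigma_k=\infty$, and
\eqref{tail} holds. Then, for all initial data, almost surely
$k^{-1}\log\Delta_k\to\lambda_n<0$ and $\{x_k\}$ converges to a point
$x_\infty$. If $f$ is real analytic and nonconstant, or has at most countably
many stationary points, then $\nabla f(x_\infty)\ne0$ almost surely.
\end{itemize}
\end{theorem}
\begin{proof}
Point (i) is Lemma~\ref{le:trap} with $k=0$, since $u_0\to0$ as
$\Delta_0\to0$. We prove (ii).

\smallskip\noindent{\em Step 1: for some $M$, almost surely $u_k<M$ infinitely
often.} By Proposition~\ref{pr:descent} there is a constant $M'>0$ such that
\begin{equation}\label{push}
\E[R_k|\F_k]\ge M'\sigma_k\quad\Longrightarrow\quad
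\E[\Phi_{k+1}|\F_k]\le\Phi_k-\sigma_k .
\end{equation}
We show that the left-hand inequality holds if $u_k\ge M$, provided that $M$
and $k$ are large. This is clear if $\Delta_k^2\ge M'\sigma_k$. Otherwise
$\Delta_k/\rho\le1$ for large $k$, so that $w_k\ge M-\Lambda M'-1$. For large
$M$, Lemma~\ref{le:signal}(i) then gives $\PP(Q_k(1/6)|\F_k)\le1/2$, and hence
\[
\E[R_k|\F_k]\ge\frac{\chi_k^2}{72}
\ge\frac1{72}\min\Big\{\frac{w_k^2\sigma_k}{\Lambda^2M'},\rho^2\Big\}
\ge M'\sigma_k
\]
for large $M$ and $k$. Now fix a large $k_0$, and let $\tau$ be the first
$k\ge k_0$ with $u_k<M$. From \eqref{push} and $\Phi_k\ge0$ we get
$\E\sum_{k_0\le k<\tau}\sigma_k\le\E\Phi_{k_0}<\infty$. Since
$\sum_k\sigma_k=\infty$, the index $\tau$ is almost surely finite.

\smallskip\noindent{\em Step 2: the event $\Omega_\infty=\bigcup_k\Omega_k$ has
probability one.} Take $\bar u$ from Lemma~\ref{le:trap} with $\eps=1/2$, and
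an integer $\ell\ge1$ with $2\theta^\ell M\le\bar u$. Let $u_k<M$, with $k$ so
large that $\sigma_j\ge\sigma_k/2$ for $k\le j\le k+\ell$. In these iterations,
a linesearch from $x_k$ with $\alpha\le\Delta_k$ has
$|f(z_{\pm1})-f(z_0)|\le2M\sigma_j$. It therefore fails if $\xi_0\le-2M-3$ and
$\xi_{\pm1}\ge-2$. By \eqref{tail}, for large $k$ this has conditional
probability at least $\bar\pi=\pi_{2M+3}/4$.

Thus, with probability at least $\bar\pi^{n\ell}$, the next $\ell$ iterations
are unsuccessful, and then $u_{k+\ell}\le\bar u$. By Step 1 and
Lemma~\ref{le:trap}, almost surely
$\PP(\Omega_\infty|\F_k)\ge\bar\pi^{n\ell}/2$ for infinitely many $k$. By
L\'evy's zero--one law these conditional probabilities converge to the
indicator of $\Omega_\infty$. Hence $\PP(\Omega_\infty)=1$.

\smallskip\noindent{\em Step 3: the limit.}
On $\Omega_k$ the algorithm follows a pure-noise run whose outcomes are
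independent of $\F_k$. It is therefore enough to prove the assertions for a
pure-noise run with fixed initial data. Proposition~\ref{pr:rate} gives the
rate of $\Delta_k$, and with it the convergence of $\{x_k\}$.

Condition on which linesearches fail and on all the numbers of doublings. This
fixes the lengths of the moves, while their signs remain independent. Almost
surely, each coordinate has infinitely many successes with $J=0$. By
Lemma~\ref{le:law}, each of these has sign $+$ with probability $8/11$. By a
theorem of L\'evy \cite{levy}, a convergent series of independent variables has
no atoms if the product of the largest atom probabilities of its terms is zero.
The conditional law of $x_\infty$ is thus a product of measures without atoms.

Such a product vanishes on countable sets. It also vanishes on the zero set of
a real analytic function that is not identically zero. This follows from
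Fubini's theorem and induction on $n$, because in one variable such a function
has at most countably many zeros. We conclude by applying it to
$\|\nabla f\|^2$.
\end{proof}

Combining the two regimes, we obtain the announced dichotomy.

\begin{corollary}
Let $f$ be real analytic or have at most countably many stationary points, and
let $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$. Let
Assumption~\ref{ass:oracle} hold with $r\ge3$, and let each estimate of
iteration $k$ be the mean of $p_k=\lceil(k+1)^a\rceil$ calls, where
$2/r<a\le2$. Then, for every $\gamma>0$ and all initial data:
\begin{itemize}
\item[(i)] if $\theta>\theta_n^*$, then $\nabla f(x_k)\to0$ almost surely;
\item[(ii)] if $\theta<\theta_n^*$, then $\{x_k\}$ converges almost surely to a
nonstationary point.
\end{itemize}
\end{corollary}
\begin{proof}
Assumption~\ref{ass:sard} holds and $f$ is nonconstant. By
Proposition~\ref{pr:means}, $\sigma_k\sim\bar\sigma k^{-a/2}$ and \eqref{tail}
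holds. Hence Theorems~\ref{th:as}(ii) and~\ref{th:freeze}(ii) apply.
\end{proof}
For additive Gaussian noise, every $a\in(0,2]$ is allowed.

\section{Worst-case complexity with arbitrary sample sizes}\label{se:wcc}

We finally bound the number of nonstationary iterates and the number of oracle
calls.

\begin{proposition}
Let $\theta>\theta_n^*$, let the estimates be sample means as in
Proposition~\ref{pr:means}, and let $0<\eps\le\Lambda\rho$.
\begin{itemize}
\item[(i)] For every $N\le\infty$,
\[
\E\,\big|\{k<N:\ \|\nabla f(x_k)\|>\eps\}\big|\le\frac{Cn}{\eps^2}
\Big(\Psi_0+n\bar\sigma\sum_{k<N}\E[p_k^{-1/2}]\Big).
\]
If $\rho=\infty$, the same bound holds for
$|\{k<N:\ \E\|\nabla f(x_k)\|>\eps\}|$.
\item[(ii)] Run $N$ iterations with $p_k=N^2$, and draw $\hat k$ independently
and uniformly from $\{0,\dots,N-1\}$. Then
\[
\PP(\|\nabla f(x_{\hat k})\|>\eps)\le\frac{Cn(\Psi_0+n\bar\sigma)}{N\eps^2},
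\]
and, for a fixed problem, the expected number of oracle calls is
$\mathcal O(N^3)$.
\end{itemize}
\end{proposition}
\begin{proof}
Point (i) follows from Theorem~\ref{th:bound} by the Markov and Jensen
inequalities, and it implies the probability bound in (ii). A linesearch with
$J$ doublings computes at most $J+4$ estimates, and gives
$\bar\alpha_{k+1}^i\ge\theta2^J\bar\alpha_k^i$. Hence $N$ iterations compute at
most
\[
n\Big(4N+N\log_2\frac1\theta+\log_2\frac{\Delta_N}{\eta\Delta_0}\Big)
\]
estimates. By \eqref{descent}, $\E\Delta_N^2\le C(\Phi_0+n\bar\sigma)$, so the
Jensen inequality bounds the expectation of the last logarithm.
\end{proof}

For instance, the schedule $p_k=\lceil(k+1)^2\log^4(k+2)\rceil$ uses no
information on the problem or on the run. It gives almost sure convergence, and
the total number of iterates with gradient norm above $\eps$ has expectation
$\mathcal O(\eps^{-2})$. This is the order obtained in \cite{dll} with sample
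sizes tied to the stepsize and a known variance. By (ii),
$\mathcal O(\eps^{-6})$ expected oracle calls give an $\eps$-stationary point
with any fixed probability less than one.

\section{Conclusions}

Whether SDFL needs sample sizes tied to its stepsizes is decided by its
behavior on pure noise, and that behavior does not depend on the noise
distribution. For $\theta>\theta_n^*$, false extrapolations prevent the
stepsizes from collapsing, and the method adapts to a noise level that it never
estimates. For $\theta<\theta_n^*$ and slowly growing sample sizes, the outcome
of every linesearch is eventually decided by the noise alone, although the
estimates become arbitrarily accurate.

We have not treated the boundary case $\theta=\theta_n^*$, and we do not claim
that the powers of $n$ in Theorem~\ref{th:bound} are optimal. The analysis also
relies on independent estimates and on the new estimate that opens each
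linesearch. Common random numbers, or the reuse of old estimates, change the
pure-noise dynamics and call for a separate study.

\end{document}
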